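\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Amortized Linear-Time Acceleration for Affine-Coupling Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust and fair learning lead to minimax problems in which a primal variable in $\R^d$ is coupled affinely to a dual variable in $\R^J$, with $J\ll d$. Lezane, Langer and Koolen attain the accelerated rate $\cO(L/T^2)$ by running an interior-point method in each of $T$ iterations. On the simplex, their linear algebra costs $\tO(T(dJ^2+J^{3.5}))$ in total. We show that the second-order work need only grow polylogarithmically with $T$. For any dual set with a $\nu$-self-concordant barrier and any compatible regularizer, we give a deterministic method with the same rate and the same number of Jacobian evaluations that solves $\tO(\nu)$ Newton systems \emph{during the entire run}. All but $\tO(\nu)$ of its iterations use four Jacobian--vector products and $\cO(d+J^2)$ further operations. On the simplex, a randomized implementation has total linear-algebra cost $\tO(TdJ+J^{3.38})$. The first term is the size of the Jacobians, and the second is paid only once.
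\end{abstract}

\section{Introduction}

This paper concerns the cost of solving
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}F(w),\qquad F(w):=\sup_{\lambda\in\Lambda}\Phi(\lambda,w),\qquad
\Phi(\lambda,w):=\ip{\lambda}{f(w)}-R(\lambda),
\end{equation}
for a smooth map $f:\R^d\to\R^J$, a compact convex set $\Lambda\subset\R^J$ and a convex regularizer $R$. Lezane, Langer and Koolen \cite{LLK} call this an \emph{affine-coupling} problem. The basic example is the simplex $\Lambda=\Delta_J$ with $R=0$, where $F$ is the worst of $J$ group losses. Quadratic and entropic regularizers give the usual distributionally robust variants.

The main result of \cite{LLK} is a method with error $\cO(L/T^2)$ after $T$ evaluations of the Jacobian $\nabla f(w)\in\R^{d\times J}$. The rate is optimal in high dimension, already for $J=1$ \cite{Nes18}. The iterations, however, are expensive. Each one forms a Gram matrix and follows a new central path, which on the simplex takes $\tO(dJ^2+J^{3.5})$ operations. An iteration of a first-order method with rate $\cO(1/T)$ takes only $\cO(dJ)$. Can the accelerated rate be obtained at this first-order price?

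We show that it can, apart from an additive cost that is polylogarithmic in $T$. Our contributions are as follows.

\textbf{1. Polylogarithmic second-order work.} We keep the rate $\cO(L/T^2)$, with no logarithmic loss, while computing $\tO(\min\{T,\nu\})$ Gram matrices and solving $\tO(\sqrt{\nu\min\{T,\nu\}})$ Newton systems in total (Theorem~\ref{thm:main}). Here $\nu$ is the barrier parameter. For the simplex, where $\nu=J$, the counts in \cite{LLK} are $T$ and $\tO(T\sqrt J)$.

\textbf{2. Linear-time iterations.} The remaining work is four Jacobian--vector products and $\cO(d+J^2)$ operations per iteration. With sketching and fast matrix multiplication, all the linear algebra of a run on the simplex costs $\tO(TdJ+J^{3.38})$ (Theorem~\ref{thm:sketch}).

\textbf{3. General geometries and logarithmic dependence on scale.} Our counts hold for every self-concordant barrier and every compatible regularizer. They depend only logarithmically on the gradient bound and on the spread of the losses. The inner-iteration bound of \cite{LLK} is proved for the simplex and is polynomial in these two quantities.

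The method reuses one matrix inverse until a simple test fails. It then averages the current iterate with the iterate at which that inverse was computed. We prove that, with logarithmically many exceptions, a failure of the test forces this iteration to lower the accelerated potential by a constant. The potential can fall by only $\tO(\nu)$, and this bounds the number of failures.

\subsection{Literature review}

Acceleration through linearization of the inner map goes back to Nesterov \cite[Section~2.3]{Nes18}; see also \cite{Lan15,DP19}. These methods call a subproblem solver at every iteration. The interior-point implementation of \cite{LLK} is the work closest to ours. A faster solver for a single subproblem would lower the powers of $J$ in its cost, but that cost would still be multiplied by $T$.

First-order subproblem solvers avoid matrix inversion. The sliding methods of Lan and Zhang \cite{LZ,ZL} reach accuracy $\epsilon$ with $\cO(\epsilon^{-1/2})$ Jacobians and $\cO(\epsilon^{-1})$ matrix--vector products. This is of order $T^2$ products, with a factor proportional to the norm of the Jacobian. The randomized methods of \cite{CJJS21,CJJS24} for the maximal loss reduce the number of component evaluations when $J$ is large, and their running times are polynomial in the ratio of the Lipschitz constant to $\epsilon$. For a general low-dimensional concave block and a strongly convex primal block, Fomin and Gasnikov \cite{FG} combine acceleration with cutting planes. After regularization, their result gives $\tO(J+\sqrt J\,T)$ primal gradients for accuracy of order $L/T^2$, with centers of gravity treated as free. Table~\ref{tab:counts} compares our counts with those of \cite{LLK}, and Section~\ref{sec:impl} converts them into arithmetic costs.

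\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
& \textbf{Lezane et al.\ \cite{LLK}} & \textbf{Theorem~\ref{thm:main}}\\
\midrule
Error after $T$ Jacobians & $\cO(L/T^2)$ & $\cO(L/T^2)$\\
Gram matrices & $T$ & $\tO(\min\{T,J\})$\\
Newton systems & $\tO(T\sqrt J)$ & $\tO(\min\{\sqrt{TJ},J\})$\\
Dependence on the gradient bound & polynomial & polylogarithmic\\
\bottomrule
\end{tabular}
\caption{Totals over $T$ iterations on the simplex with a compatible regularizer.}
\label{tab:counts}
\end{table}

Several of our tools have precedents. Barrier smoothing appears in \cite{TLC}, and smoothing that decreases along an accelerated method appears in \cite{Nes05}. Our test is a relative-error condition in the spirit of \cite{MS}. Hessians are reused on a fixed schedule in \cite{DCJ}, a snapshot point enters the potential of Katyusha \cite{AZ}, and path-following bounds in terms of a function gap are developed in \cite{DN}. The new ingredient is the averaging argument, which charges changes of both the barrier Hessian and the Jacobian to the accelerated potential.

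\subsection{Preliminaries}

Let $\Lambda^\circ$ be the relative interior of $\Lambda$ and let $V$ be the linear span of $\Lambda-\Lambda$. Derivatives in $\lambda$, matrix inequalities and inverses are all taken on $V$. For $H\succ0$ we write
\[
\|u\|_H:=\sqrt{u^\top Hu},\qquad \|r\|_H^*:=\max\{\ip ru:u\in V,\ \|u\|_H\le1\}.
\]
A norm without a subscript is Euclidean.

\begin{definition}[Bregman divergences]
For differentiable $h$, let $D_h(\mu,\lambda):=h(\mu)-h(\lambda)-\ip{\nabla h(\lambda)}{\mu-\lambda}$. For $u\in\R^J$, let
\[
b_u(x,y):=\ip{u}{f(x)-f(y)-\nabla f(y)^\top(x-y)}.
\]
\end{definition}

\begin{definition}[Self-concordance]
A $C^3$ function $h$ on $\Lambda^\circ$ with $\nabla^2h\succ0$ that tends to infinity at the boundary is \emph{self-concordant} if $|\nabla^3h(\lambda)[u,u,u]|\le2\|u\|_{\nabla^2h(\lambda)}^3$ for all $\lambda\in\Lambda^\circ$ and $u\in V$. Its \emph{Newton decrement} is $\delta_h(\lambda):=\|\nabla h(\lambda)\|^*_{\nabla^2h(\lambda)}$. It is a \emph{$\nu$-self-concordant barrier} if also $\delta_h^2\le\nu$ everywhere.
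\end{definition}

We work in the problem class of \cite{LLK} and assume that the minimum is attained.

\begin{assumption}[Affine coupling]\label{ass}
Let $L,D>0$ and $G\ge0$.
\begin{itemize}
\item The set $\Lambda$ is compact, convex and not a single point. It has a $\nu$-self-concordant barrier $B$, with $\nu\ge1$ and known minimizer $\lambda_c$. We normalize $B(\lambda_c)=0$.
\item The function $R:\Lambda\to\R$ is convex and compatible with $B$: the function $\psi_A:=AR+B$ is self-concordant for every $A\ge0$.
\item For each $\lambda\in\Lambda$, the function $\ip{\lambda}{f(\cdot)}$ is convex, $L$-smooth and $G$-Lipschitz.
\item $F$ has a minimizer $w_\star$ within distance $D$ of the starting point $w_1$. We write $F_\star:=F(w_\star)$.
\end{itemize}
\end{assumption}

For the simplex, $B(\lambda)=-\sum_j\log(J\lambda_j)$, $\nu=J$ and $\lambda_c=\mathbf 1/J$. Convex quadratics and the negative Shannon entropy are compatible with this barrier \cite{LLK}.

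We use the following standard facts \cite[Chapter~5]{Nes18}. Let $\omega(s):=s-\log(1+s)$, with conjugate $\omega_*(s):=-s-\log(1-s)$. On $[0,\frac12]$ we have $s^2/3\le\omega(s)\le\omega_*(s)\le s^2$. Let $h$ be self-concordant and $\lambda\in\Lambda^\circ$.
\begin{itemize}
\item[(S1)] If $u\in V$ and $s=\|u\|_{\nabla^2h(\lambda)}<1$, then $\lambda+u\in\Lambda^\circ$ and $(1-s)^2\nabla^2h(\lambda)\preceq\nabla^2h(\lambda+u)\preceq(1-s)^{-2}\nabla^2h(\lambda)$.
\item[(S2)] $D_h(\mu,\lambda)\ge\omega(\|\mu-\lambda\|_{\nabla^2h(\lambda)})$ for all $\mu\in\Lambda^\circ$.
\item[(S3)] $h(\lambda)-\min h\ge\omega(\delta_h(\lambda))$. If $\delta_h(\lambda)<1$, then $h(\lambda)-\min h\le\omega_*(\delta_h(\lambda))$.
\item[(S4)] For $\eta\in(0,\frac14]$, the damped Newton method started at $\lambda$ reaches decrement at most $\eta$ in $\cO(h(\lambda)-\min h+\log(1/\eta))$ steps.
\item[(S5)] For $\mu\in\Lambda$, $\ip{\nabla B(\lambda)}{\mu-\lambda}\le\nu$ and $\|\mu-\lambda_c\|_{\nabla^2B(\lambda_c)}\le\nu+2\sqrt\nu\le3\nu$.
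\end{itemize}
Adding a convex quadratic preserves self-concordance. Since $R$ is convex, $\nabla^2\psi_A$ and $D_{\psi_A}$ are nondecreasing in $A$.

For a horizon $T\ge1$, the scale of the data enters only through
\[
\ell:=\log\Big(3+\nu+T+\frac{G}{LD}+\frac{S}{LD^2}\Big),\qquad
S:=\|f(w_1)-\nabla R(\lambda_c)\|^*_{\nabla^2B(\lambda_c)}.
\]
The constants hidden by $\cO$ in our theorems and proofs are absolute. Dividing $w$ by $D$ and $\Phi$ by $LD^2$ preserves Assumption~\ref{ass} and the value of $\ell$. \textbf{The algorithm and its analysis are written in these units, so that $L=D=1$.}

\section{Acceleration with a Barrier Potential}

We first derive a one-step inequality that holds however the step is computed. It rests on the barrier-penalized Lagrangian
\[
\cL_A(\lambda,x):=A\Phi(\lambda,x)-B(\lambda)=A\ip{\lambda}{f(x)}-\psi_A(\lambda).
\]

\begin{definition}[Centered state]
A \emph{state} is a triple $(A,x,\lambda)\in[0,\infty)\times\R^d\times\Lambda^\circ$. Its decrement and merit are
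\[
\delta(A,x,\lambda):=\|Af(x)-\nabla\psi_A(\lambda)\|^*_{\nabla^2\psi_A(\lambda)},\qquad
U(A,x,\lambda):=\cL_A(\lambda,x)+2\delta(A,x,\lambda)^2.
\]
The state is \emph{centered} if $\delta(A,x,\lambda)\le\frac14$.
\end{definition}

The merit of a centered state bounds the Lagrangian at every dual point, with a margin.

\begin{lemma}\label{lem:center}
Let $h$ be $\psi_A$ plus an affine function, and let $\delta_h(\lambda)\le\frac14$. Then $h(\mu)\ge h(\lambda)-2\delta_h(\lambda)^2+\frac12D_{\psi_A}(\mu,\lambda)$ for all $\mu\in\Lambda^\circ$. In particular, a centered state satisfies
\begin{equation}\label{eq:center}
\cL_A(\mu,x)\le U(A,x,\lambda)-\tfrac12D_{\psi_A}(\mu,\lambda).
\end{equation}
\end{lemma}

Set $\sigma:=\nu\ell$. Given a centered state $(A,x,\lambda)$ and an auxiliary point $z\in\R^d$, define $\alpha>0$, $A_+$, $y$ and $M$ by
\begin{equation}\label{eq:weights}
2\alpha^2=\sigma(A+\alpha),\qquad A_+=A+\alpha,\qquad y=\frac{Ax+\alpha z}{A_+},\qquad M=\nabla f(y).
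\end{equation}
By smoothness, for $\mu\in\Lambda^\circ$ and $p\in\R^d$,
\begin{equation}\label{eq:model}
\cL_{A_+}(\mu,y+p)\le\hL(\mu,p):=A_+\ip{\mu}{f(y)+M^\top p}+\tfrac{A_+}2\|p\|^2-\psi_{A_+}(\mu).
\end{equation}

\begin{lemma}[One accelerated step]\label{lem:step}
For any $\mu\in\Lambda^\circ$ and $p\in\R^d$, with $z_+:=z-\frac\alpha\sigma M\mu$,
\begin{align*}
\hL(\mu,p)+\tfrac\sigma2\|z_+-w_\star\|^2\le{}& U(A,x,\lambda)+\alpha F_\star+\tfrac\sigma2\|z-w_\star\|^2\\
&-\tfrac12D_{\psi_A}(\mu,\lambda)-\tfrac{A_+}2\|p\|^2+\tfrac{A_+}4\|M\mu+2p\|^2.
\end{align*}
\end{lemma}

The proofs are in Appendices~\ref{app:comp} and~\ref{app:acc}. The ideal step takes $p=-\frac12M\mu$, where $\mu$ minimizes
\begin{equation}\label{eq:q}
q(\mu):=\psi_{A_+}(\mu)-A_+\ip{\mu}{f(y)}+\tfrac{A_+}4\|M\mu\|^2.
\end{equation}
This is a barrier version of the subproblem in \cite{LLK}. The two negative terms in Lemma~\ref{lem:step} are not needed for the rate of the ideal method. We use them to pay for the computation.

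\section{Main results}

Besides the current state, the algorithm keeps an \emph{anchor} state $(\bar A,\bar x,\bar\lambda)$, its Hessian $\bar H=\nabla^2\psi_{\bar A}(\bar\lambda)$, and an old Jacobian $\bar M$. These change only in iterations that we call \emph{refreshes}. Put $\tau:=1/(4\sqrt T)$.

\subsection{Trial step and refresh}

The trial step is one Newton step on the optimality conditions of the ideal step, taken with the stored matrices. Let
\[
\bar P:=\bar H+\tfrac{\bar A}2\bar M^\top\bar M,\qquad
c:=\bar A\Big(f(y)-\tfrac1{A_+}\nabla\psi_{A_+}(\lambda)-\tfrac12\bar M^\top M\lambda\Big).
\]
Choose $v\in V$ and define $p$ and $\lambda_+$ so that
\begin{equation}\label{eq:trial}
\|\bar Pv-c\|_{\bar H}^*\le\tau\|v\|_{\bar H},\qquad p=-\tfrac12(M\lambda+\bar Mv),\qquad\lambda_+=\lambda+v.
\end{equation}
The deterministic method stores $\bar P^{-1}$ and takes $v=\bar P^{-1}c$. The tolerance in \eqref{eq:trial} is used only for sketching. The trial is \emph{accepted} if, first,
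\begin{equation}\label{eq:test1}
\|\lambda_+-\bar\lambda\|_{\bar H}\le\tfrac12\quad\text{and}\quad A_+\|p\|^2\le1,
\end{equation}
and, second, the residual $r:=A_+f(y+p)-\nabla\psi_{A_+}(\lambda_+)$ satisfies
\begin{equation}\label{eq:test2}
A_+\|M\lambda_++2p\|^2+(\|r\|_{\bar H}^*)^2\le\tfrac1{128}\big(A_+\|p\|^2+\|v\|_{\bar H}^2\big).
\end{equation}
By (S1), condition \eqref{eq:test1} ensures that $\lambda_+\in\Lambda^\circ$.

A refresh computes the ideal step accurately. It finds $\lambda^\sharp\in\Lambda^\circ$ and sets $p^\sharp,x^\sharp$ so that
\begin{equation}\label{eq:sharp}
\|\nabla q(\lambda^\sharp)\|^*_{\nabla^2\psi_{A_+}(\lambda^\sharp)}\le\tau,\qquad p^\sharp=-\tfrac12M\lambda^\sharp,\qquad x^\sharp=y+p^\sharp.
\end{equation}
It then averages with the anchor and finds a dual point $\lambda'$ that centers the result:
\begin{equation}\label{eq:merge}
A'=\frac{A_++\bar A}2,\qquad x'=\frac{A_+x^\sharp+\bar A\bar x}{A_++\bar A},\qquad\delta(A',x',\lambda')\le\tau.
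\end{equation}
The points $\lambda^\sharp$ and $\lambda'$ are computed by the method of Section~\ref{sec:path}.

\begin{algorithm}[ht]
\caption{Accelerated method with anchor averaging}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $(A,x,\lambda)=(\bar A,\bar x,\bar\lambda)=(0,w_1,\lambda_c)$ and $z=w_1$
\For{$t=1,\dots,T$}
\State Compute $\alpha,A_+,y,M$ from \eqref{eq:weights}
\State If $t\ge2$, compute the trial step \eqref{eq:trial}
\If{$t\ge2$ and \eqref{eq:test1}, \eqref{eq:test2} hold}
\State $z\gets z-\frac\alpha\sigma M\lambda_+$ and $(A,x,\lambda)\gets(A_+,y+p,\lambda_+)$
\Else\Comment{refresh}
\State Compute $\lambda^\sharp,x^\sharp$ from \eqref{eq:sharp} and $(A',x',\lambda')$ from \eqref{eq:merge}
\State $z\gets z-\frac\alpha\sigma M\lambda^\sharp$
\State Set both $(A,x,\lambda)$ and $(\bar A,\bar x,\bar\lambda)$ to $(A',x',\lambda')$
\State $\bar M\gets M$ and $\bar H\gets\nabla^2\psi_{A'}(\lambda')$; store $\bar H^{-1}$ and $\bar P^{-1}$
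\EndIf
\EndFor
\State\Return $x$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and total work}

A \emph{product} is a multiplication of a vector by a Jacobian or its transpose. A \emph{Newton system} consists of evaluating the gradients and Hessians of $R$ and $B$ at one point and inverting one positive definite matrix on $V$.

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumption~\ref{ass}, for every $T\ge1$, Algorithm~\ref{alg} returns $x$ with
\[
F(x)-F_\star=\cO\Big(\frac{LD^2}{T^2}\Big).
\]
It uses the Jacobian at $T$ points and the value of $f$ at no more than $3T$ points. Moreover:
\begin{enumerate}
\item A trial step and its test take four products, $\cO(1)$ gradients of $R$ and $B$, and $\cO(d+J^2)$ further operations.
\item The number of refreshes is $K=\cO(\min\{T,\nu\ell\})$. Apart from Newton systems, each takes one Gram matrix $M^\top M$, $\cO(1)$ products and $\cO(d+J^2)$ further operations.
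\item The total number of Newton systems is $N=\cO(\ell\sqrt{\nu T})$ if $T\le\nu$, and $N=\cO(\nu\ell^2)$ if $T>\nu$.
\end{enumerate}
\end{theorem}

The next section reduces the theorem to three statements, which are proved in the appendix.

\section{Interior-Point Method and the Cost of Refreshes}

\subsection{A budget for the entire run}

The potential counts both states:
\[
\Psi:=U(A,x,\lambda)+U(\bar A,\bar x,\bar\lambda)-(A+\bar A)F_\star+\tfrac\sigma2\|z-w_\star\|^2.
\]
The \emph{gain} of a refresh is the following sum of nonnegative terms, in which the state and the anchor have their values from before the refresh:
\begin{equation}\label{eq:gain}
\begin{aligned}
\Gamma:={}&\tfrac12D_{\psi_A}(\lambda^\sharp,\lambda)+\tfrac12D_{\psi_{A_+}}(\lambda',\lambda^\sharp)+\tfrac12D_{\psi_{\bar A}}(\lambda',\bar\lambda)\\
&+\tfrac{A_+}2\|p^\sharp\|^2+A_+b_{\lambda'}(x^\sharp,x')+\bar A\,b_{\lambda'}(\bar x,x').
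\end{aligned}
\end{equation}

\begin{theorem}[Potential budget]\label{thm:budget}
The current state and the anchor are always centered. An accepted trial does not increase $\Psi$, and a refresh changes $\Psi$ by at most $6\tau^2-\Gamma$. The output satisfies $F(x)-F_\star=\cO(1/T^2)$, and the gains of all refreshes sum to $\cO(\nu\ell)$.
\end{theorem}

The proof is in Appendix~\ref{app:acc}.

\subsection{Rejected trials}

The first line of \eqref{eq:gain} measures the movement of the dual variable, and hence the change of the barrier Hessian. The second line controls the change of the whole Jacobian on $V$, although its divergences involve only the scalar function $\ip{\lambda'}{f}$. This follows from part (iii) of the next lemma, which is a consequence of affine coupling.

\begin{lemma}[The Jacobian in the barrier norm]\label{lem:dikin}
Let $\mu\in\Lambda^\circ$ and $H\succeq\nabla^2B(\mu)$. For all $u\in V$ and $x,y\in\R^d$:
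\begin{enumerate}
\item[(i)] $\|\nabla f(x)u\|\le G\|u\|_H$;
\item[(ii)] $|b_u(x,y)|\le\frac12\|x-y\|^2\|u\|_H$;
\item[(iii)] $\|(\nabla f(x)-\nabla f(y))u\|^2\le2b_\mu(x,y)\|u\|_H^2\le\|x-y\|^2\|u\|_H^2$.
\end{enumerate}
\end{lemma}

Thus small gains mean that the stored matrices were still accurate, in which case the trial would have been accepted.

\begin{theorem}[Progress at a rejected trial]\label{thm:reject}
There is an absolute constant $\beta_0>0$ with the following property. Consider a refresh at an iteration $t\ge2$. Let $\Gamma$ be its gain, let $\Gamma^-$ be the gain of the preceding refresh, and let $\zeta:=A_+/\bar A-1$. Then
\[
\sqrt\Gamma+\sqrt{\Gamma^-}+\tau+\zeta\ge\beta_0.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:comp} and~\ref{app:reject}. The algorithm does not use $\beta_0$.

\subsection{Warm-started path following}\label{sec:path}

It remains to bound the cost of a refresh by its gain. We follow a path that starts at the previous dual point.

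\begin{theorem}[Cost of a refresh]\label{thm:path}
For every $a\in(0,1]$, points satisfying \eqref{eq:sharp} and \eqref{eq:merge} can be computed from $M^\top M$ with $\cO(\ell/a+a\Gamma)$ Newton systems, where $\Gamma$ is the resulting gain.
\end{theorem}

The method and its analysis are in Appendix~\ref{app:path}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rate is Theorem~\ref{thm:budget} in the original units. The Jacobian is evaluated only at $y$, and $f$ only at $y$, $y+p$ and $x'$. The products in a trial are $M\lambda$, $\bar M^\top(M\lambda)$, $\bar Mv$ and $M\lambda_+$. With the stored inverses, the rest of the trial costs $\cO(d+J^2)$.

A refresh at $t\ge2$ multiplies $\bar A$ by $1+\zeta/2$. After the first iteration, $\bar A$ is nondecreasing and lies in $[\sigma/4,\sigma T^2/4]$ by Lemma~\ref{lem:size}. Hence only $\cO(\ell)$ refreshes have $\zeta\ge\beta_0/2$. By Theorem~\ref{thm:reject}, every other refresh at $t\ge2$ has $\Gamma+\Gamma^-+\tau^2\ge\beta_0^2/12$. Summing and applying Theorem~\ref{thm:budget} shows that there are $\cO(\nu\ell+T\tau^2)=\cO(\nu\ell)$ of these. Trivially $K\le T$.

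Theorems~\ref{thm:budget} and~\ref{thm:path} now give $N=\cO(K\ell/a+a\nu\ell)$, including the two stored inverses per refresh. Take $a=\min\{1,\sqrt{T/\nu}\}$.
\end{proof}

\section{Implementation}\label{sec:impl}

We count operations in exact real arithmetic and assume $J\le d$. We also assume that the gradients of $R$ and $B$ cost $\cO(J^2)$ and that their Hessians cost no more than a $J\times J$ inversion. This holds for the simplex with a quadratic or entropic regularizer. As in \cite{LLK}, the evaluation of $f$ and its Jacobian is counted separately.

\begin{corollary}[Deterministic cost]\label{cor:det}
With explicit Jacobians, Algorithm~\ref{alg} uses
\[
\cO(TdJ+KdJ^2+NJ^3)\le\cO(TdJ+\nu dJ^2\ell^2)
\]
operations. If the Jacobian is available only through products, it uses $\cO(T+J\nu\ell)$ products, $\cO(T(d+J^2)+\nu dJ\ell+\nu J^3\ell^2)$ further operations, and $\cO(d+J^2)$ memory.
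\end{corollary}

\begin{proof}
With explicit Jacobians, a product costs $\cO(dJ)$, a Gram matrix $\cO(dJ^2)$ and a Newton system $\cO(J^3)$. With products only, form the Gram matrix column by column as $M^\top(Me_j)$, and represent $\bar M$ by the point at which it was evaluated.
\end{proof}

Sketching removes the Gram matrices from the bound. Fix $\omega_0\in(2,3]$ such that $J\times J$ matrices can be multiplied and inverted in $\cO(J^{\omega_0})$ operations. One may take $\omega_0=2.38$ \cite{CW}, or $\omega_0=3$ for classical arithmetic.

\begin{theorem}[Nearly linear total cost]\label{thm:sketch}
Under Assumption~\ref{ass}, for every $T\ge1$ and $\rho\in(0,\frac12)$, Algorithm~\ref{alg} has a randomized implementation that, with probability at least $1-\rho$, returns $x$ with $F(x)-F_\star=\cO(LD^2/T^2)$ using $T$ Jacobians, at most $3T$ values of $f$, and
\[
\tO\big(TdJ+\nu J^{\omega_0}\big)
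\]
further operations. Here $\tO$ hides a polynomial in $\ell$ and $\log(J/\rho)$.
\end{theorem}

The proof is in Appendix~\ref{app:sketch}. Table~\ref{tab:cost} collects the bounds for the simplex. The results also cover the spectrahedron of $n\times n$ matrices with the log-determinant barrier. There $\nu=n$, so $\tO(n)$ Newton systems suffice for any $T$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\toprule
\textbf{Algorithm} & \textbf{Total linear-algebra cost}\\
\midrule
Lezane et al.\ \cite{LLK} & $\tO(TdJ^2+TJ^{3.5})$\\
Corollary~\ref{cor:det} (deterministic) & $\cO(TdJ)+\tO\big(\min\{T,J\}\,dJ^2+\sqrt{\min\{T,J\}}\,J^{3.5}\big)$\\
Theorem~\ref{thm:sketch}, $\omega_0=3$ & $\tO(TdJ+J^4)$\\
Theorem~\ref{thm:sketch}, $\omega_0=2.38$ & $\tO(TdJ+J^{3.38})$\\
\bottomrule
\end{tabular}
\caption{Cost of accuracy $\epsilon$ on the simplex, where $T=\cO(1+\sqrt{LD^2/\epsilon})$.}
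\label{tab:cost}
\end{table}

\textbf{Limitations.} The method uses up to three values of $f$ per iteration, against one in \cite{LLK}, and it takes $D$ and $G$ as inputs. A crude bound on $G$ suffices. If the true distance to $w_\star$ is $\kappa D$ with $\kappa>1$, only the initial potential changes, and the bounds of Theorem~\ref{thm:main} grow by at most a factor $\kappa^2$. We do not claim that the additive cost is optimal in $J$, and we report no numerical experiments.

\appendix

\section{Complementary materials}\label{app:comp}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Write $\delta=\delta_h(\lambda)$ and $s=\|\mu-\lambda\|_{\nabla^2h(\lambda)}$, and note that $D_h=D_{\psi_A}$. By (S2) and conjugacy,
\begin{align*}
h(\mu)-h(\lambda)-\tfrac12D_h(\mu,\lambda)&=\ip{\nabla h(\lambda)}{\mu-\lambda}+\tfrac12D_h(\mu,\lambda)\\
&\ge-\delta s+\tfrac12\omega(s)\ge-\tfrac12\omega_*(2\delta)\ge-2\delta^2.
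\end{align*}
For \eqref{eq:center}, take $h=-\cL_A(\cdot,x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dikin}]
By homogeneity, assume $\|u\|_H=1$. Then $\mu\pm u\in\Lambda$, by (S1) and closedness of $\Lambda$. Since $u$ is half the difference of these two points, (i) follows. Both $\ip{\mu\pm u}{f}$ are convex, so $b_\mu\pm b_u\ge0$. Hence $|b_u(x,y)|\le b_\mu(x,y)\le\frac12\|x-y\|^2$, which is (ii).

A convex $1$-smooth function $g$ on $\R^d$ satisfies $\|\nabla g(x)-\nabla g(y)\|^2\le2D_g(x,y)$ \cite[Theorem~2.1.5]{Nes18}. With $E=\nabla f(x)-\nabla f(y)$, the parallelogram law therefore gives
\[
2\|Eu\|^2\le\|E(\mu+u)\|^2+\|E(\mu-u)\|^2\le2b_{\mu+u}(x,y)+2b_{\mu-u}(x,y)=4b_\mu(x,y).\qedhere
\]
\end{proof}

\section{Step-sizes}

\begin{lemma}\label{lem:size}
After $t\ge1$ iterations,
\[
A\ge\bar A\ge\sigma/4\qquad\text{and}\qquad\sigma t^2/16\le A+\bar A\le\sigma t^2/2.
\]
Throughout the run, the points $x,\bar x,y,x^\sharp,x',z$ are within $\Theta:=T^2(G+2)$ of $w_1$.
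\end{lemma}

\begin{proof}
The first iteration has $\alpha=\sigma/2$ and ends with $A=\bar A=\sigma/4$. Both kinds of iteration preserve $A\ge\bar A$, do not decrease $\bar A$, and increase $W:=A+\bar A$ to $W_+=W+\alpha$. Since $W_+/2\le A_+\le W_+$, we have $\sigma W_+/4\le\alpha^2\le\sigma W_+/2$. Thus
\[
\sqrt{W_+}-\sqrt W=\frac{\alpha}{\sqrt{W_+}+\sqrt W}\in\big[\sqrt\sigma/4,\ \sqrt{\sigma/2}\big],
\]
and summation gives the bounds on $W$.

Each update moves $z$ by at most $\alpha G/\sigma$, so $\|z-w_1\|\le T^2G/2$. An accepted step has $\|p\|\le A_+^{-1/2}\le2$, and $\|p^\sharp\|\le G/2$. The other points are obtained from earlier ones and from $z$ by convex combinations, with one such displacement per iteration. They are therefore within $T^2G/2+T(G/2+2)\le\Theta$ of $w_1$.
\end{proof}

\section{Proof for the Acceleration}\label{app:acc}

\subsection{One step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
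Put $g=M\mu$. Convexity of $\Phi(\mu,\cdot)$, the inequality $\Phi(\mu,w_\star)\le F_\star$ and the identity $A_+y=Ax+\alpha z$ give
\begin{align*}
A_+\Phi(\mu,y)&\le A\big(\Phi(\mu,x)+\ip g{y-x}\big)+\alpha\big(F_\star+\ip g{y-w_\star}\big)\\
&=A\Phi(\mu,x)+\alpha F_\star+\alpha\ip g{z-w_\star}.
\end{align*}
Since $\alpha^2/(2\sigma)=A_+/4$,
\[
\alpha\ip g{z-w_\star}=\tfrac\sigma2\|z-w_\star\|^2-\tfrac\sigma2\|z_+-w_\star\|^2+\tfrac{A_+}4\|g\|^2.
\]
Substitute these relations into $\hL(\mu,p)=A_+\Phi(\mu,y)-B(\mu)+A_+(\ip gp+\frac12\|p\|^2)$. Then use
\[
\tfrac14\|g\|^2+\ip gp+\tfrac12\|p\|^2=\tfrac14\|g+2p\|^2-\tfrac12\|p\|^2,
\]
and bound $A\Phi(\mu,x)-B(\mu)$ by \eqref{eq:center}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}

We maintain by induction that both states are centered and that, after the first iteration, $\|\lambda-\bar\lambda\|_{\bar H}\le\frac12$. The initial states have decrement and merit zero, so initially $\Psi\le\sigma/2$. Write $\Psi_+$ for the potential after an iteration.

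\textbf{Accepted trial.} The points $\lambda$ and $\lambda_+$ lie in the $\bar H$-ball of radius $\frac12$ about $\bar\lambda$. On this ball, (S1) gives $\nabla^2\psi_{A_+}\succeq\nabla^2\psi_A\succeq\nabla^2\psi_{\bar A}\succeq\bar H/4$. Consequently
\[
D_{\psi_A}(\lambda_+,\lambda)\ge\tfrac18\|v\|_{\bar H}^2,\qquad\delta(A_+,y+p,\lambda_+)\le2\|r\|_{\bar H}^*.
\]
Since $\|v\|_{\bar H}\le1$ and $A_+\|p\|^2\le1$, condition \eqref{eq:test2} gives $\|r\|_{\bar H}^*\le\frac18$. The new state is therefore centered. By \eqref{eq:model}, Lemma~\ref{lem:step} with $\mu=\lambda_+$, and \eqref{eq:test2},
\[
\Psi_+-\Psi\le-\tfrac1{16}\|v\|_{\bar H}^2-\tfrac{A_+}2\|p\|^2+\tfrac{A_+}4\|M\lambda_++2p\|^2+8(\|r\|_{\bar H}^*)^2\le0.
\]

\textbf{Refresh.} The two new states coincide, and they are centered because $\tau\le\frac14$. Since $A_+(x^\sharp-x')+\bar A(\bar x-x')=0$, expanding about $x'$ yields
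\[
2\cL_{A'}(\lambda',x')=\cL_{A_+}(\lambda',x^\sharp)+\cL_{\bar A}(\lambda',\bar x)-A_+b_{\lambda'}(x^\sharp,x')-\bar A\,b_{\lambda'}(\bar x,x').
\]
The function $-\hL(\cdot,p^\sharp)$ is $\psi_{A_+}$ plus an affine function, and its gradient at $\lambda^\sharp$ equals $\nabla q(\lambda^\sharp)$. Hence \eqref{eq:model}, \eqref{eq:sharp} and Lemma~\ref{lem:center} give
\begin{align*}
\cL_{A_+}(\lambda',x^\sharp)&\le\hL(\lambda',p^\sharp)\le\hL(\lambda^\sharp,p^\sharp)+2\tau^2-\tfrac12D_{\psi_{A_+}}(\lambda',\lambda^\sharp),\\
\cL_{\bar A}(\lambda',\bar x)&\le U(\bar A,\bar x,\bar\lambda)-\tfrac12D_{\psi_{\bar A}}(\lambda',\bar\lambda).
\end{align*}
Apply Lemma~\ref{lem:step} to $(\lambda^\sharp,p^\sharp)$, for which $M\lambda^\sharp+2p^\sharp=0$. Together with $2U(A',x',\lambda')\le2\cL_{A'}(\lambda',x')+4\tau^2$ and $2A'=A+\bar A+\alpha$, this proves $\Psi_+\le\Psi-\Gamma+6\tau^2$. At every time, summing over the refreshes so far,
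\begin{equation}\label{eq:telescope}
\Psi+\sum\Gamma\le\sigma/2+6T\tau^2\le\sigma/2+1.
\end{equation}

\textbf{Removing the barrier.} Let $(A,x,\lambda)$ be either of the two states. Concavity in the dual variable and (S5) give $F(w_1)-\Phi(\lambda_c,w_1)\le3\nu S$. By Lemma~\ref{lem:size} and $F_\star\le F(w_1)$,
\[
\Phi(\lambda_c,x)\ge F_\star-Z,\qquad Z:=3\nu S+G\Theta.
\]
For $\mu\in\Lambda$ and $\xi\in(0,1]$, put $\mu_\xi=(1-\xi)\mu+\xi\lambda_c\in\Lambda^\circ$. By (S5),
\[
\tfrac{d}{d\xi}B(\mu_\xi)=-\xi^{-1}\ip{\nabla B(\mu_\xi)}{\mu-\mu_\xi}\ge-\nu/\xi,
\]
so $B(\mu_\xi)\le\nu\log(1/\xi)$. Apply \eqref{eq:center} at $\mu_\xi$, use concavity, and take the supremum over $\mu$ to obtain
\[
U(A,x,\lambda)-AF_\star\ge A(1-\xi)(F(x)-F_\star)-A\xi Z-\nu\log(1/\xi).
\]
Choose $\xi=1/(2+\sigma T^2Z)$. Then $\xi\le\frac12$, $A\xi Z\le1$ and $\log(1/\xi)=\cO(\ell)$, so the right side is at least $\frac A2(F(x)-F_\star)-\cO(\sigma)$. Insert this bound for both states into \eqref{eq:telescope} and use $F(\bar x)\ge F_\star$. For the current state we get
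\[
\tfrac A2\big(F(x)-F_\star\big)+\sum\Gamma=\cO(\sigma).
\]
Both terms are nonnegative, and $A\ge\sigma T^2/32$ at the end of the run. This proves the theorem. \qed

\section{Rejected trials}\label{app:reject}

\begin{proof}[Proof of Theorem~\ref{thm:reject}]
Let $\beta:=\sqrt\Gamma+\sqrt{\Gamma^-}+\tau+\zeta$. We assume that $\beta$ is below a sufficiently small absolute constant and show that the trial satisfies \eqref{eq:test1} and \eqref{eq:test2}, a contradiction.

\textbf{Step 1: the dual points are close.} Since $A_+\ge A\ge\bar A$, definition \eqref{eq:gain} shows that each of
\[
D_{\psi_{\bar A}}(\lambda',\bar\lambda),\qquad D_{\psi_{\bar A}}(\lambda',\lambda^\sharp),\qquad D_{\psi_{\bar A}}(\lambda^\sharp,\lambda)
\]
is at most $2\beta^2$. By (S2), consecutive points of the chain $\bar\lambda,\lambda',\lambda^\sharp,\lambda$ are at distance $\cO(\beta)$ in the local norm of $\psi_{\bar A}$ at one of the two points. By (S1), the Hessians at consecutive points agree up to a factor $1+\cO(\beta)$. Hence all four points are within $\cO(\beta)$ of $\bar\lambda$ in the $\bar H$-norm.

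We also have $\nabla^2\psi_{\bar A}\preceq\nabla^2\psi_{A_+}\preceq(1+\zeta)\nabla^2\psi_{\bar A}$. Thus, whenever $\|\mu-\bar\lambda\|_{\bar H}=\cO(\beta)$,
\begin{equation}\label{eq:hess}
(1-\cO(\beta))\bar H\preceq\nabla^2\psi_{A_+}(\mu)\preceq(1+\cO(\beta))\bar H.
\end{equation}
Integrating along a segment gives, for $u\in V$ with $\|u\|_{\bar H}=\cO(\beta)$,
\begin{equation}\label{eq:grad}
\|\nabla\psi_{A_+}(\lambda+u)-\nabla\psi_{A_+}(\lambda)-(1+\zeta)\bar Hu\|_{\bar H}^*\le\cO(\beta)\|u\|_{\bar H}.
\end{equation}

\textbf{Step 2: the Jacobians are close.} At any refresh, Lemma~\ref{lem:dikin}(iii) with $\mu=\lambda'$ and definition \eqref{eq:gain} bound each of
\[
A_+\|(M-\nabla f(x^\sharp))u\|^2,\quad A_+\|(\nabla f(x^\sharp)-\nabla f(x'))u\|^2,\quad\bar A\|(\nabla f(\bar x)-\nabla f(x'))u\|^2
\]
by $2\Gamma\|u\|^2_{\nabla^2B(\lambda')}$, for all $u\in V$. Apply the first two bounds to the preceding refresh. Its $M,x',\lambda'$ are the present $\bar M,\bar x,\bar\lambda$, and its $A_+$ is at least the present $\bar A$. Therefore
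\[
\bar A\|(\bar M-\nabla f(\bar x))u\|^2\le8\Gamma^-\|u\|_{\bar H}^2.
\]
Combine this with the three bounds for the present refresh, using $\nabla^2B(\lambda')\preceq2\bar H$ from \eqref{eq:hess} and $A_+\le2\bar A$. The triangle inequality gives
\begin{equation}\label{eq:jac}
\sqrt{A_+}\,\|(M-\bar M)u\|\le\cO(\beta)\|u\|_{\bar H}\qquad(u\in V).
\end{equation}
By duality, $\sqrt{A_+}\,\|(M-\bar M)^\top e\|_{\bar H}^*\le\cO(\beta)\|e\|$ for all $e\in\R^d$.

\textbf{Step 3: the trial step is short.} On $\R^d\times V$ use the norm and dual norm
\[
\tn{(e,u)}^2=A_+\|e\|^2+\|u\|_{\bar H}^2,\qquad\tn{(g,k)}_*^2=\|g\|^2/A_++(\|k\|_{\bar H}^*)^2.
\]
Define the residual of the ideal step and its affine approximation by
\begin{align*}
\cN(e,u)&=\big(A_+(2e+M\lambda+Mu),\ \nabla\psi_{A_+}(\lambda+u)-A_+f(y)-A_+M^\top e\big),\\
\bar\cN(e,u)&=\big(A_+(2e+M\lambda+\bar Mu),\ \nabla\psi_{A_+}(\lambda)+(1+\zeta)\bar Hu-A_+f(y)-A_+\bar M^\top e\big).
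\end{align*}
By \eqref{eq:grad} and \eqref{eq:jac},
\begin{equation}\label{eq:approx}
\tn{\cN(e,u)-\bar\cN(e,u)}_*\le\cO(\beta)\tn{(e,u)}\qquad\text{whenever }\|u\|_{\bar H}=\cO(\beta).
\end{equation}
Pairing the linear part of $\bar\cN$ with $(e,u)$ cancels the terms containing $\bar M$ and leaves $2A_+\|e\|^2+(1+\zeta)\|u\|_{\bar H}^2\ge\tn{(e,u)}^2$. Hence, for any two points $s_1,s_2$,
\begin{equation}\label{eq:mono}
\tn{s_1-s_2}\le\tn{\bar\cN(s_1)-\bar\cN(s_2)}_*.
\end{equation}

Let $s^\sharp=(p^\sharp,\lambda^\sharp-\lambda)$. Step 1 and $A_+\|p^\sharp\|^2\le2\Gamma$ give $\tn{s^\sharp}=\cO(\beta)$. Moreover, $\cN(s^\sharp)=(0,\nabla q(\lambda^\sharp))$ has dual norm $\cO(\beta)$ by \eqref{eq:sharp} and \eqref{eq:hess}. So $\tn{\bar\cN(s^\sharp)}_*=\cO(\beta)$ by \eqref{eq:approx}.

For the trial step $s=(p,v)$, substituting \eqref{eq:trial} gives $\bar\cN(s)=(0,(1+\zeta)(\bar Pv-c))$. Thus $\tn{\bar\cN(s)}_*\le2\beta\tn s$. Now \eqref{eq:mono} yields $\tn s\le\cO(\beta)+2\beta\tn s$, so $\tn s=\cO(\beta)$. With Step 1, this proves \eqref{eq:test1}.

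\textbf{Step 4: the relative error is small.} We may now apply \eqref{eq:approx} at $s$, which gives $\tn{\cN(s)}_*\le\cO(\beta)\tn s$. The first component of $\cN(s)$ is $A_+(M\lambda_++2p)$. The second is
\[
-r+A_+\big(f(y+p)-f(y)-M^\top p\big).
\]
By Lemma~\ref{lem:dikin}(ii), the last term has dual $\bar H$-norm at most $\frac12A_+\|p\|^2\le\cO(\beta)\tn s$. Therefore
\[
A_+\|M\lambda_++2p\|^2+(\|r\|_{\bar H}^*)^2\le\cO(\beta^2)\tn s^2.
\]
For small $\beta$ this implies \eqref{eq:test2}.
\end{proof}

\section{Path-following algorithm}\label{app:path}

\subsection{A bound in terms of the Bregman divergence}

\begin{lemma}\label{lem:path}
Let $0\le A_0\le A_1$, and let $h$ be $\psi_{A_1}$ plus a convex quadratic. Let $\mu_0\in\Lambda^\circ$, $\chi:=\|\nabla h(\mu_0)\|^*_{\nabla^2\psi_{A_0}(\mu_0)}$, $a\in(0,1]$ and $\eta\in(0,\frac14]$. One can compute $\mu$ with $\delta_h(\mu)\le\eta$ using
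\[
\cO\big(a^{-1}\log(2+\chi)+\log(1/\eta)+aD_{\psi_{A_0}}(\mu,\mu_0)\big)
\]
Newton systems.
\end{lemma}

\begin{proof}
Put $\varphi=D_{\psi_{A_0}}(\cdot,\mu_0)$. Let $n$ be the least positive integer with $(1+a)^n\ge4\chi$, so that $n=\cO(a^{-1}\log(2+\chi))$. For $0\le i\le n$, define
\[
\theta_i=(1+a)^{i-n},\qquad h_i=(1-\theta_i)\varphi+\theta_ih.
\]
Each $h_i$ is $\psi_{(1-\theta_i)A_0+\theta_iA_1}$ plus a convex quadratic, and hence is self-concordant. Since $\nabla h_0(\mu_0)=\theta_0\nabla h(\mu_0)$ and $\nabla^2h_0\succeq\nabla^2\psi_{A_0}$, we have $\delta_{h_0}(\mu_0)\le\frac14$.

In stage $i=1,\dots,n$, run the damped Newton method on $h_i$ from $\mu_{i-1}$. Stop at a point $\mu_i$ of decrement at most $\frac14$, or at most $\eta$ if $i=n$. Return $\mu=\mu_n$; note that $h_n=h$.

By (S3), $h_i(\mu_i)\le\min h_i+1$ for $0\le i\le n$. Since $h_i=(1+a)h_{i-1}-a\varphi$, the initial gap of stage $i$ satisfies
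\begin{align*}
\Delta_i:=h_i(\mu_{i-1})-\min h_i&\le1+h_i(\mu_{i-1})-h_i(\mu_i)\\
&=1+(1+a)\big(h_{i-1}(\mu_{i-1})-h_{i-1}(\mu_i)\big)+a\big(\varphi(\mu_i)-\varphi(\mu_{i-1})\big)\\
&\le3+a\big(\varphi(\mu_i)-\varphi(\mu_{i-1})\big).
\end{align*}
As $\varphi(\mu_0)=0$, summation gives
\begin{equation}\label{eq:gaps}
\sum_{i=1}^n\Delta_i\le3n+a\varphi(\mu_n).
\end{equation}
The claim follows from (S4).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}

We call Lemma~\ref{lem:path} twice.
\begin{itemize}
\item For $\lambda^\sharp$, take $h=q$, $(A_0,A_1,\mu_0)=(A,A_+,\lambda)$ and $\eta=\tau/\sqrt{1+A_+G^2}$. Lemma~\ref{lem:dikin}(i) gives $\nabla^2q\preceq(1+A_+G^2)\nabla^2\psi_{A_+}$, so the output satisfies \eqref{eq:sharp}.
\item For $\lambda'$, take $h=-\cL_{A'}(\cdot,x')$, $(A_0,A_1,\mu_0)=(\bar A,A',\bar\lambda)$ and $\eta=\tau$.
\end{itemize}
In both calls $\log(1/\eta)=\cO(\ell)$, and the divergence in Lemma~\ref{lem:path} is at most $2\Gamma$ by \eqref{eq:gain}. It remains to show that $\log(2+\chi)=\cO(\ell)$.

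Each call starts from a centered state $(A_0,x_0,\mu_0)$, namely the current state or the anchor. With $w=y$ or $w=x'$, respectively,
\[
\nabla h(\mu_0)=\big[\nabla\psi_{A_1}(\mu_0)-A_1f(x_0)\big]+A_1\big(f(x_0)-f(w)\big)+\tfrac{A_1}2M^\top M\mu_0,
\]
where the last term is absent in the second call. By Lemmas~\ref{lem:dikin}(i) and~\ref{lem:size}, the last two terms have dual norms at most $2A_1G\Theta$ and $A_1G^2/2$. In the first iteration, the bracket has dual norm $A_1S$. In later iterations, $\kappa:=A_1/A_0\le2T^2$, and the bracket equals
\[
\kappa\big(\nabla\psi_{A_0}(\mu_0)-A_0f(x_0)\big)-(\kappa-1)\nabla B(\mu_0),
\]
whose dual norm is at most $\kappa(1+\sqrt\nu)$. Since $A_1\le\sigma T^2/2$, all these bounds are $e^{\cO(\ell)}$. \qed

\section{Sketching}\label{app:sketch}

We use the sparse subspace embedding of Cohen \cite{Cohen}. For $\rho'\in(0,\frac12)$ there is a random matrix $\Pi$ with $d$ columns, $\cO(J\log(J/\rho'))$ rows and $\cO(\log(J/\rho'))$ nonzero entries per column such that, for any fixed $M\in\R^{d\times J}$, with probability at least $1-\rho'$,
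\[
\tfrac45\|Mu\|^2\le\|\Pi Mu\|^2\le\tfrac65\|Mu\|^2\qquad\text{for all }u\in\R^J.
\]

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
At each refresh, once $M$ is known, draw a new $\Pi$ with $\rho'=\rho/T$. In place of $Q=M^\top M$, compute $\widetilde Q=\frac54(\Pi M)^\top\Pi M$, at cost $\tO(dJ+J^{\omega_0})$. By a union bound, with probability at least $1-\rho$ every refresh has
\[
Q\preceq\widetilde Q\preceq\tfrac32Q.
\]
We work on this event. We show how to meet \eqref{eq:trial}, \eqref{eq:sharp} and \eqref{eq:merge} with the true Jacobians. Theorems~\ref{thm:budget} and~\ref{thm:reject} then apply unchanged, and so do the error bound and the bound on $K$.

\textbf{Trial steps.} Store the inverse of $\widetilde P=\bar H+\frac{\bar A}2\widetilde Q$, which satisfies $\bar P\preceq\widetilde P\preceq\frac32\bar P$. Starting from $v_0=0$, iterate
\[
v_{k+1}=v_k+\widetilde P^{-1}(c-\bar Pv_k).
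\]
Each step costs $\cO(dJ)$ and contracts the $\bar P$-norm error by a factor of at least $3$. By Lemma~\ref{lem:dikin}(i), $\bar H\preceq\bar P\preceq\kappa\bar H$ with $\kappa=1+\bar AG^2$. So, for $k\ge1$ and $v_*=\bar P^{-1}c$,
\[
\|\bar Pv_k-c\|_{\bar H}^*\le\sqrt\kappa\,\|v_k-v_*\|_{\bar P}\le\sqrt\kappa\,3^{-k}\|v_*\|_{\bar P}\le2\kappa3^{-k}\|v_k\|_{\bar H}.
\]
Thus $\cO(\ell)$ steps give \eqref{eq:trial}, and all trials together cost $\cO(TdJ\ell)$.

\textbf{Refreshes.} Use the method of Appendix~\ref{app:path} with $a=1$, so that each call has $\cO(\ell)$ stages. The call for $\lambda'$ does not involve $Q$. In the call for $\lambda^\sharp$, consider a stage with objective $h_i$, initial gap $\Delta_i$ and required decrement $\eta_i$. The explicit quadratic term of $h_i$ has Hessian $C=\theta_iA_+Q/2$. Put $\widetilde C=\theta_iA_+\widetilde Q/2$.

We solve the stage in rounds. At the current point $\mu$, form the self-concordant majorant
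\[
\widetilde h(\mu'):=h_i(\mu')+\tfrac12(\mu'-\mu)^\top(\widetilde C-C)(\mu'-\mu).
\]
Once $C\mu$ has been computed with two products, the derivatives of $\widetilde h$ require $\widetilde C$ but not $C$. The two functions have the same gradient at $\mu$, and $\nabla^2h_i\preceq\nabla^2\widetilde h\preceq\frac32\nabla^2h_i$. If $\delta_{\widetilde h}(\mu)\le\eta_i/2$, we end the stage, since then $\delta_{h_i}(\mu)\le\eta_i$. Otherwise we run the damped Newton method on $\widetilde h$ from $\mu$ until its decrement is at most $\eta_i/10$, and start the next round at the resulting point.

Let $\mu_*$ minimize $h_i$, and let $e_k=h_i(\mu)-h_i(\mu_*)$ at the start of round $k$, so that $e_0=\Delta_i$. Since $\nabla^2h_i\succeq C$, we have $e_k\ge\frac12(\mu-\mu_*)^\top C(\mu-\mu_*)$. Hence $\widetilde h(\mu_*)\le h_i(\mu_*)+e_k/2$. Using $h_i\le\widetilde h$ and (S3),
\[
e_{k+1}\le e_k/2+\eta_i^2/100,\qquad\text{and so}\qquad e_k\le2^{-k}\Delta_i+\eta_i^2/50.
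\]
By (S3), the stopping test holds once $e_k\le\eta_i^2/12$. The stage therefore ends after $\cO(\ell+\log(1+\Delta_i))$ rounds.

The proof of \eqref{eq:gaps} used only the final decrement of each stage. It still gives $\sum_i\Delta_i=\cO(\ell+\Gamma)$, which is $\cO(\nu\ell)$ by Theorem~\ref{thm:budget}. Each stage thus has $\cO(\ell)$ rounds. Since $\widetilde h(\mu)-\min\widetilde h\le e_k$, round $k$ takes $\cO(\ell+e_k)$ Newton systems by (S4). A refresh consequently takes $\cO(\ell^2)$ products and $\cO(\ell^3+\Gamma)$ Newton systems.

\textbf{Total.} Since $K\le T$, the products and the multiplications by $\Pi$ cost $\tO(TdJ)$. Since $K=\cO(\nu\ell)$ and the gains sum to $\cO(\nu\ell)$, there are $\cO(\nu\ell^4)$ Newton systems. These and the matrices $\widetilde Q$ cost $\tO(\nu J^{\omega_0})$.
\end{proof}

\end{document}
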